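# Equivariant smoothing of empirical likelihood for quantiles: three observations suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a suitable nonrandom bandwidth, Bartlett-corrected smoothed empirical likelihood intervals for a quantile have coverage error $O(n^{-2})$, but they depend on the unit of measurement. For symmetric nonnegative kernels on $[-1,1]$, we ask whether this accuracy survives when the data supply the bandwidth. Multiplying a suitable bandwidth $b$ by the interquartile range introduces an error of order $b^2$, which is larger than $n^{-2}$ unless an explicit coefficient vanishes. A nearest-neighbour bandwidth that smooths a fixed number $m$ of observations does better. If the density is positive and Lipschitz near the quantile, the uniform kernel with $m=3$ and a known Bartlett factor gives error $O(n^{-2})$. A smaller $m$, or any other kernel, fails to do so at all but countably many levels. If the derivative of the density is also Lipschitz, then $m=4$, a small shift of the constraint and a distribution-free critical value give error $O(n^{-3})$. These intervals are nonrandomized and equivariant, and need no tuning.

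*Key words and phrases.* Bandwidth, Bartlett correction, empirical likelihood, equivariance, lattice distribution, nearest neighbour, quantile.

## 1. Introduction

Applied to a quantile, the empirical likelihood method of Owen (1988) returns a sign-test interval. Its coverage error is of order $n^{-1/2}$, because a binomial count lies on a lattice. Chen and Hall (1993) removed the lattice by kernel smoothing. For second-order kernels they showed that Bartlett correction then gives error $O(n^{-2})$, provided that the bandwidth $h$ is nonrandom, $nh/\log n\to\infty$ and $n^3h^4$ is bounded.

A bandwidth is a length. A rule such as $h=n^{-3/4}$ gives one interval for data in metres and another for the same data in millimetres. To avoid this, $h$ must be computed from the sample. The range of permitted bandwidths is so wide that one might expect this to be harmless.

Our aim is to determine whether it is. We show first that the usual remedy, multiplication by the interquartile range, in general destroys the rate $n^{-2}$ throughout the permitted range. When the bandwidth is of size $n^{-3/4}$ the error becomes of size $n^{-3/2}$.

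We then show that the rate can be recovered below that range. Let $h$ be the distance from the hypothesized quantile to its fourth nearest observation, so that only three observations are smoothed, whatever the sample size. With the uniform kernel the corrected interval has error $O(n^{-2})$, and the Bartlett factor need not be estimated. Both the number three and the uniform kernel are necessary. With a fourth smoothed observation, and a calibration that does not involve the sampled distribution, the error falls to $O(n^{-3})$.

Section 2 defines the intervals. Section 3 treats the interquartile range, Section 4 treats nearest neighbours, and Section 5 gives the rate $n^{-3}$. Proofs are in Section 6, and one calculation is placed in an Appendix.

The main competitors interpolate between order statistics. The intervals of Beran and Hall (1993) have error $O(n^{-1})$. Ho and Lee (2005) reduced this to $O(n^{-3/2})$ by analytical or Monte Carlo calibration, and to $O(n^{-25/14})$ by a smoothed bootstrap. Goldman and Kaplan (2017) obtained $O(n^{-3/2}\log^3n)$ from fractional order statistics. Adimari (1998) proposed a bandwidth-free empirical likelihood statistic based on interpolation, and Whang (2006) extended the rate $n^{-2}$, with nonrandom bandwidths, to quantile regression. We know of no published nonrandomized interval for a quantile with error of smaller order than $n^{-2}$. Exact coverage is available by randomization; see Zieliński and Zieliński (2005).

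Several of our ingredients are classical. Nearest-neighbour bandwidths go back to Loftsgaarden and Quesenberry (1965), the Fourier analysis of lattice terms to Esseen (1945), and the addition of a uniform variable to a binomial count to Stevens (1950). The multiple zeros of the Fourier transform of a sum of uniform variables underlie Schoenberg's (1946) theory of splines. Here the uniform variables are supplied, approximately, by the observations nearest the quantile.

## 2. Smoothed empirical likelihood with a data-dependent bandwidth

Let $X_1,\dots,X_n$ be a random sample from a continuous distribution $F$, with $q$th quantile $\theta_q$ and with density $f$ where one exists. Throughout, $K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$, and $G$ is its distribution function. The *uniform kernel* is $K=\frac12$ on $[-1,1]$.

Given a bandwidth $h$, which may depend on $\theta$ and on the data, put $g_i(\theta)=G\{(\theta-X_i)/h\}$ and
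$$
l_h(\theta)=-2\log\sup\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum p_i=1,\ \sum p_ig_i(\theta)=a\Big\}. \tag{2.1}
$$
Here $a=q+\delta/n$ for a constant $\delta$. We take $\delta=0$ in Sections 3 and 4. The confidence set with critical value $d$ is $I_{h,d}=\{\theta:l_h(\theta)\le d\}$.

For a nominal coverage $\alpha\in(0,1)$, define $c$ by $P(\chi_1^2\le c)=\alpha$, and put
$$
z=c^{1/2},\qquad \sigma^2=q(1-q),\qquad \varepsilon=(n\sigma^2)^{-1/2},\qquad \beta_0=\frac{1-q+q^2}{6q(1-q)}.
$$
Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

For nonrandom $h$ the Bartlett factor is $\beta=\frac12\mu_2^{-2}\mu_4-\frac13\mu_2^{-3}\mu_3^2=\beta_0+O(h)$, where $\mu_j=E\{g_1(\theta_q)-q\}^j$. Its estimate $\hat\beta$ uses sample moments evaluated at the sample quantile. Suppose that $f'$ exists near $\theta_q$ and is continuous at $\theta_q$, and that $f(\theta_q)>0$. Theorem 4.1 of Chen and Hall (1993) states that, with $\delta=0$,
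$$
P(\theta_q\in I_{h,c(1+\beta/n)})=\alpha+O(n^{-2})\quad\text{if } nh/\log n\to\infty \text{ and } n^3h^4=O(1). \tag{2.2}
$$
This cannot hold uniformly in the scale of $F$. As the scale tends to zero with $n$ fixed, every $g_i(\theta_q)$ tends to $\frac12$, and for $q\neq\frac12$ the coverage tends to zero.

Fix an integer $m$ with $1\le m<n$. The *nearest-neighbour bandwidth* is
$$
H=H(\theta)=\text{the }(m+1)\text{th smallest of }|X_1-\theta|,\dots,|X_n-\theta|.
$$
With this bandwidth, $g_i(\theta)=1(X_i\le\theta)$ for all but at most $m$ indices.

Let $N(\theta)$ be the number of observations not exceeding $\theta$, and put $\mathcal K(p,a)=p\log(p/a)+(1-p)\log\{(1-p)/(1-a)\}$. Let $j_1$ and $j_2$ be the least and greatest integers $j$ with $2n\mathcal K(j/n,a)\le d$; we assume that there is such an integer.

**THEOREM 2.1.** *For distinct observations, $I_{H,d}$ is an interval. It is symmetric in the observations and equivariant under changes of location and scale, and*
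$$
\{\theta:j_1+m\le N(\theta)\le j_2-m\}\subseteq I_{H,d}\subseteq\{\theta:j_1-m\le N(\theta)\le j_2+m\}. \tag{2.3}
$$
*For the uniform kernel its finite endpoints are continuous functions of the observations.*

Thus each endpoint lies within $m$ order statistics of the corresponding sign-test endpoint. If $d=c+O(n^{-1/2})$, then (2.3) and the Berry–Esseen theorem show that the coverage error is $O(n^{-1/2})$ uniformly over all continuous $F$.

## 3. Bandwidths proportional to a scale estimate

Let $k=\lceil n/4\rceil$. Write $\hat D=X_{(n+1-k)}-X_{(k)}$ and $D=\theta_{3/4}-\theta_{1/4}$ for the sample and population interquartile ranges. Put $\kappa=\int u^2K(u)\,du$, $v(u)=\min\{u/q,(1-u)/(1-q)\}$ and
$$
D_1=\frac{v(1/4)}{f(\theta_{1/4})}-\frac{v(3/4)}{f(\theta_{3/4})}.
$$

**THEOREM 3.1.** *Assume that $q\notin\{\frac14,\frac34\}$, and that $f$ is positive and continuously differentiable near $\theta_q$, $\theta_{1/4}$ and $\theta_{3/4}$. Let $\hat h=b\hat D$, where $b=b_n$ is nonrandom, $nb/\log n\to\infty$ and $n^3b^4$ is bounded. Let $\gamma$ be $\beta_0$, or $\beta$ computed with bandwidth $bD$, or $\hat\beta$ computed with bandwidth $\hat h$. Then*
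$$
P(\theta_q\in I_{\hat h,c(1+\gamma/n)})=\alpha-2\kappa f'(\theta_q)DD_1\,z\phi(z)\,b^2+o(b^2). \tag{3.1}
$$

The conditions on $b$ are those of (2.2), and they imply $n^2b^2\to\infty$. So if $f'(\theta_q)D_1\ne0$, no bandwidth in that range retains the error $O(n^{-2})$. For the median of the standard exponential distribution, for example, $f'(\theta_q)=-\frac12$ and $D_1=-\frac43$.

The cause is the smoothing bias, which is proportional to $\hat h^2$. A constant bias moves the two tail probabilities in opposite directions, and cancels to first order. But $\hat h$ is correlated with $N(\theta_q)$. The bias therefore differs between the two tails, and the cancellation is incomplete.

## 4. Nearest-neighbour bandwidths and Bartlett correction

From now on $m$ is fixed as $n\to\infty$, and we assume that

(4.1) *$f$ exists and is Lipschitz in a neighbourhood of $\theta_q$, and $f(\theta_q)>0$.*

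Let $He_m$ be the $m$th Hermite polynomial, so that $He_1(x)=x$ and $He_2(x)=x^2-1$. Let
$$
B_j(y)=-\sum_{k\ne0}(2\pi ik)^{-j}e^{2\pi iky},
$$
which is the periodic Bernoulli polynomial of degree $j$ divided by $j!$. Put $y_\pm=nq\pm z/\varepsilon+\frac16(1-2q)c$.

**THEOREM 4.1.** *Assume (4.1), and let $K$ be the uniform kernel. Then*
$$
\begin{aligned}
P(\theta_q\in I_{H,c(1+\beta_0/n)})=\alpha&+\varepsilon^{m+1}He_m(2z)\phi(z)\{B_{m+1}(-y_+)+B_{m+1}(y_-)\}\\
&+O(n^{-(m+2)/2}+n^{-2}).
\end{aligned} \tag{4.2}
$$
*In particular, the coverage error is $O(n^{-2})$ if $m\ge3$.*

Each smoothed observation reduces the lattice term by a factor of order $n^{-1/2}$. Note that the factor in (4.2) is the known constant $\beta_0$. With a nonrandom bandwidth, Chen and Hall obtained only the error $O(h/n)$ from $\beta_0$, and needed $\beta$ or $\hat\beta$ to reach $O(n^{-2})$.

**THEOREM 4.2.** *Assume (4.1), and fix $K$, $m$ and $q$. For all but countably many $\alpha$, the interval $I_{H,c(1+\beta_0/n)}$ has coverage error $O(n^{-2})$ if and only if $K$ is uniform and $m\ge3$. At those levels the error is not $o(n^{-1/2})$ if $K$ is not uniform, and is not $o(n^{-(m+1)/2})$ if $K$ is uniform and $m\le2$.*

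In (2.2) the shape of the kernel has no effect on the rate. Here the Epanechnikov kernel, for example, leaves an error of the same order as no smoothing at all.

## 5. Coverage error of order $n^{-3}$

We now allow $\delta\neq0$ in (2.1). Write $P_U$ for probability when the sample is uniformly distributed. By equivariance, the law of $l_H(\theta_q)$ under $P_U$ depends only on $n,m,q$ and $\delta$. Let $c_n$ be its $\alpha$-quantile. This number can be tabulated without reference to the data.

**THEOREM 5.1.** *Assume that $f'$ exists and is Lipschitz near $\theta_q$, and that $f(\theta_q)>0$. Let $K$ be uniform and $m\ge4$. Then, uniformly for $x$ in compact subsets of $(0,\infty)$,*
$$
P\{l_H(\theta_q)\le x^2\}=P_U\{l_H(\theta_q)\le x^2\}+\frac{m(m+1)(\delta+1-2q)}{12\sigma^2n^2}\,\frac{f'(\theta_q)}{f(\theta_q)^2}\,x\phi(x)+O(n^{-3}). \tag{5.1}
$$
*Consequently the choice $\delta=2q-1$ is sufficient for*
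$$
P(\theta_q\in I_{H,c_n})=\alpha+O(n^{-3}), \tag{5.2}
$$
*and is necessary if $f'(\theta_q)\ne0$. When $q=\frac12$, $\delta=0$ and $m\ge5$, result (5.2) also holds with $c_n$ replaced by*
$$
c\Big\{1+\frac1{2n}+\frac1{n^2}\Big(\frac18+\frac{4m}{15}+\frac{13c}{72}\Big)\Big\}. \tag{5.3}
$$

With $\delta=2q-1$ the constraint in (2.1) reads $(n\sum p_ig_i+1)/(n+2)=q$. Thus it is Laplace's rule of succession, applied to the smoothed count, that should be equated to $q$. This removes the unknown distribution from the term of order $n^{-2}$, and nothing has to be estimated.

## 6. Proofs

**PROOF OF THEOREM 2.1.** Symmetry and equivariance are clear. The function $H(\theta)$ is positive and has Lipschitz constant 1. Hence $u_i=(\theta-X_i)/H$ has derivative $(1-u_iH')/H$ almost everywhere, and this is positive when $|u_i|<1$. Each $g_i$ is therefore continuous and nondecreasing in $\theta$.

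Let $\mathcal C$ be the compact convex set of probability vectors with $-2\sum\log np_i\le d$. Then $\theta\in I_{H,d}$ if and only if
$$
\min_{\mathcal C}\sum p_ig_i(\theta)\le a\le\max_{\mathcal C}\sum p_ig_i(\theta).
$$
Both extremes are nondecreasing in $\theta$, so the set is an interval. They are jointly continuous in $\theta$ and the data. For the uniform kernel they are strictly increasing in $\theta$, which gives continuity of the endpoints.

The extremes are also symmetric nondecreasing functions of $(g_1,\dots,g_n)$. At least $N(\theta)-m$ of the $g_i$ equal 1, and at most $N(\theta)+m$ are nonzero. Comparison with vectors of zeros and ones gives (2.3). □

In the remaining proofs $\theta_q=0$, $g_i=g_i(0)$ and $N=N(0)$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. The letters $C,C_1$ denote positive constants, and $e(x)$ denotes an even polynomial; all may change between appearances. Unless stated otherwise, estimates are uniform for $x$ in compact subsets of $\mathbb R\setminus\{0\}$.

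Let $R=\operatorname{sgn}(\sum g_i-na)\,l_h(0)^{1/2}$ be the signed root of the statistic. Define
$$
\Lambda_g(\tau)=\log(1-g+ge^\tau),\qquad \Gamma_\tau(g)=\Lambda_g(\tau)/\tau=g+\tfrac12\tau g(1-g)+O(\tau^2).
$$
The map $\Gamma_\tau$ is an increasing bijection of $[0,1]$, is analytic in $\tau$ near 0, and satisfies
$$
\Gamma_{-\tau}(1-g)=1-\Gamma_\tau(g). \tag{6.1}
$$
Given $x$, let $t$ be the solution of $n\{t\Lambda_a'(t)-\Lambda_a(t)\}=x^2/2$ that has the sign of $x$. Put
$$
p=\Lambda_a'(t),\qquad y=y(x)=np,\qquad V=np(1-p),\qquad r=t/(2V).
$$
Then $n\mathcal K(p,a)=x^2/2$, both $t$ and $p$ are analytic functions of $(\varepsilon x,\varepsilon^2)$, and
$$
t=\varepsilon x+O(\varepsilon^2),\qquad y=nq+x/\varepsilon+\delta+\tfrac16(1-2q)x^2+O(\varepsilon),\qquad r=O(\varepsilon^3). \tag{6.2}
$$
Finally, let $T(\tau)=\sum_i\Gamma_\tau(g_i)$, $T=T(t)$ and $\dot T=T'(t)$. The first lemma replaces $R$ by a statistic that is almost a sum.

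**LEMMA 6.1.** *Suppose that both 0 and 1 occur among the $g_i$, and that at most $\nu=o(n)$ of them lie in $(0,1)$. For large $n$, $R<x$ if $T+r\dot T^2<y-C\nu^3\varepsilon^5$, and $R>x$ if $T+r\dot T^2>y+C\nu^3\varepsilon^5$.*

**PROOF.** By (6.1) we may suppose $x>0$. The Lagrange dual of (2.1) is $R^2/2=\max_\lambda\sum\log\{1+\lambda(g_i-a)\}$, over $-1/(1-a)<\lambda<1/a$, and the maximizer has the sign of $R$. Substituting $e^\tau=\{1+\lambda(1-a)\}/(1-\lambda a)$ turns the sum into $\tau T(\tau)-n\Lambda_a(\tau)$. Hence $x-R$ has the sign of
$$
\min_{\tau>0}\{Y(\tau)-T(\tau)\},\qquad\text{where } Y(\tau)=\{x^2/2+n\Lambda_a(\tau)\}/\tau .
$$
Now
$$
Y(\tau)-y=n\{\Lambda_a(\tau)-\Lambda_a(t)-(\tau-t)\Lambda_a'(t)\}/\tau .
$$
This is at least $C_1n(\tau-t)^2/\tau$ for $\tau\le1$, and at least $C_1n$ for $\tau>1$. Also $|T(\tau)-T|\le C\nu\min(|\tau-t|,1)$. The minimum is therefore attained within $O(\nu\varepsilon^3)$ of $t$.

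In that range $Y'''=O(\varepsilon^{-4})$ and $T''=O(\nu)$, while $Y'(t)=0$ and $Y''(t)=1/(2r)$. By Taylor's formula the minimum is $y-T-r\dot T^2+O(\nu^3\varepsilon^5)$. □

In each application below, both 0 and 1 occur among the $g_i$ outside an event of negligible probability.

Next we record some binomial integrals. Let $A(s)=1-q+qe^s$ and $s_\varepsilon=|s|+\varepsilon$. In integrals we put $s=i\xi$. For a small fixed $\xi_0>0$ define
$$
\langle\Xi\rangle=\frac1{2\pi}\int_{-\xi_0}^{\xi_0}\Xi(s)A(s)^ne^{-sy}\,d\xi,\qquad \Pi(y)=\tfrac12-\langle s^{-1}\rangle,
$$
the latter as a principal value. Then $\Pi'(y)=\langle1\rangle$. Since $|A(s)|^n\le e^{-C_1n\xi^2}$, we have $\langle\Xi\rangle=O(\varepsilon^{j+1})$ whenever $\Xi=O(s_\varepsilon^j)$.

**LEMMA 6.2.** *Let $\hat s$ solve $\Lambda_q'(\hat s)=p$, so that $\hat s=t$ if $\delta=0$. The following hold uniformly for bounded $x$.*

(a) *The ratio $\langle(s-\hat s)^j\rangle/\langle1\rangle$ has an asymptotic expansion in powers of $n^{-1}$, beginning with $n^{-\lceil j/2\rceil}$. Its coefficients are analytic in $p$, and for odd $j$ they vanish at $p=\frac12$. The leading terms for $j=1,2$ are $(1-2p)/(2V)$ and $-1/V$.*

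(b) *For any quadratic form $Q$,*
$$
\begin{aligned}
\langle1\rangle&=\varepsilon\phi(x)\{1+(q-\tfrac12-\delta)\varepsilon x+\varepsilon^2e(x)\}+O(\varepsilon^4),\\
\langle s\rangle&=\varepsilon^2\phi(x)\{x+\varepsilon e(x)\}+O(\varepsilon^4),\\
\langle Q(s,t)\rangle&=\varepsilon^3\phi(x)e(x)+O(\varepsilon^4).
\end{aligned}
$$

(c) *If $\delta=0$, then*
$$
\frac{d}{dx}\Pi\{y(x)\}=\phi(x)\,\frac{x}{tV^{1/2}}\exp\Big\{\frac1{12n}-\frac1{12V}+O(n^{-3})\Big\}, \tag{6.3}
$$
$$
\Pi\{y(x)\}-\Pi\{y(-x)\}=2\Phi(x)-1-n^{-1}\beta_0x\phi(x)+O(n^{-2}). \tag{6.4}
$$

**PROOF.** Move the contour to $\operatorname{Re}s=\hat s$. Up to an exponentially small error,
$$
\langle(s-\hat s)^j\rangle=\frac{e^{-n\mathcal K(p,q)}}{2\pi}\int_{-\xi_0}^{\xi_0}(i\xi)^j\{(1-p+pe^{i\xi})e^{-ip\xi}\}^n\,d\xi .
$$
Laplace's method gives (a); the factor in braces is even in $\xi$ when $p=\frac12$.

For $j=0$ and integer $y$, the expression is a binomial probability up to an exponentially small error. The coefficients of its expansion, being continuous in $p$, are therefore those of Stirling's series:
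$$
\langle1\rangle=(2\pi V)^{-1/2}\exp\Big\{-n\mathcal K(p,q)+\frac1{12n}-\frac1{12V}+O(n^{-3})\Big\}.
$$
Part (b) follows from this formula, part (a) and the expansions
$$
n\mathcal K(p,q)=\tfrac12x^2+\delta\varepsilon x+\cdots,\qquad (\varepsilon^2V)^{-1/2}=1+(q-\tfrac12)\varepsilon x+\cdots,\qquad \hat s=\varepsilon x+\cdots,
$$
in which each omitted part is $\varepsilon^2e(x)+O(\varepsilon^3)$.

Formula (6.3) follows because $dy/dx=x/t$. When $\delta=0$, the ratio $x/(tV^{1/2})$ is a power series in $\varepsilon x$ beginning
$$
1-\tfrac16(1-2q)\varepsilon x+\tfrac1{12}(1-\sigma^2)\varepsilon^2x^2 .
$$
So the even part of (6.3) is $\phi(x)\{1+\beta_0(x^2-1)/(2n)\}+O(n^{-2})$, and integration gives (6.4). □

**PROOF OF THEOREM 3.1.** Put $h=bD$ and $x=\pm\{c(1+\beta/n)\}^{1/2}$. We compare the bandwidths $\eta=h$ and $\eta=\hat h$. Let
$$
\zeta=|F(X_{(k)})-\tfrac14|+|F(X_{(n+1-k)})-\tfrac34| .
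$$
Then $E\zeta^2=O(\varepsilon^2)$. We restrict all expectations to the event $\zeta\le\varepsilon\log n$, whose complement has negligible probability.

Let $\mathcal Q$ denote the pair of sample quartiles. They divide the line into three cells. Given $\mathcal Q$, the $n'$ observations inside the cell containing 0 form a random sample from $F$ restricted to that cell. Let $U_-$ and $U_+$ be the $F$-masses of the negative and positive parts of the cell. Then $n'/(U_-+U_+)=n\{1+O(\zeta+n^{-1})\}$.

*Reduction to a sum.* Let $\mu=O(nh)$ be the mean of $\dot T$ for the bandwidth $h$. Apply Bernstein's inequality conditionally on $\mathcal Q$. For both bandwidths, with probability $1-O(n^{-3})$, we have $\nu\le Cnh$ and $(\dot T-\mu)^2\le Cnh\log n$.

With the same probability, no interval of length $4h$ near 0 contains more than $Cnh$ observations, and so $\gamma-\beta=O(h)$. Replacing $\beta$ by $\gamma$ in $x$ then alters $T+r\dot T^2-y$ by $O(h\varepsilon)$.

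Let $Z$ be an independent standard normal variable, and define
$$
S_\eta=T+2r\mu\dot T+n^{-5}Z .
$$
By Lemma 6.1, with probability $1-O(n^{-3})$, the comparison of $R$ with its critical value agrees with the comparison of $S_\eta$ with $y+r\mu^2$, unless the last two differ by $O(h\varepsilon\log n)$.

*High frequencies.* Given $\mathcal Q$, each of the $n'$ random summands of $T+2r\mu\dot T$ has atoms at 0 and 1 with masses bounded away from zero. Since $G$ is Lipschitz, its law also dominates $C_1h$ times Lebesgue measure on $[0,1]$. Hence
$$
|E(e^{i\xi S_\eta}\mid\mathcal Q)|\le
\begin{cases}
\exp(-C_1n\xi^2),&|\xi|\le\pi,\\
\exp(-C_1nh-\tfrac12n^{-10}\xi^2),&|\xi|>\pi .
\end{cases}
$$
It follows that $S_\eta$ has density $O(\varepsilon)$. The exceptional event above thus has probability $O(hn^{-1}\log n)=o(h^2)$. It also follows that Fourier inversion may be restricted to $|\xi|\le C\varepsilon(\log n)^{1/2}$, with error $O(n^{-3})$.

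*Low frequencies.* In that range, apart from the factor $1+O(n^{-10})$ due to $Z$,
$$
E(e^{sS_\eta}\mid\mathcal Q)=E(e^{sN}\mid\mathcal Q)\Big\{1+\frac{d_\eta(s)}{U_++U_-e^s}\Big\}^{n'}.
$$
Here, with $\tilde\Gamma=\Gamma_t+2r\mu\,\partial_t\Gamma_t$,
$$
d_\eta(s)=\eta\int_{-1}^1\big[e^{s\tilde\Gamma\{G(-u)\}}-e^{s1(u<0)}\big]f(\eta u)\,du .
$$
The function $G(-u)-1(u<0)$ is odd, and its integral against $u$ is $\kappa/2$. Also $r\mu=O(h\varepsilon)$. Taylor expansion therefore gives $d_\eta=O(hs_\varepsilon^2)$ and, for $\eta$ between $h$ and $\hat h$,
$$
\partial_\eta d_\eta=s\{\Xi(s)+o(h)+O(s_\varepsilon^2)\},\qquad \Xi(s)=\kappa f'(0)h-\tfrac12f(0)(s-t)\int G(1-G).
$$
Since $nhs_\varepsilon^2=O(\varepsilon)$ in the present range,
$$
s^{-1}E(e^{sS_{\hat h}}-e^{sS_h}\mid\mathcal Q)=nb(\hat D-D)E(e^{sN}\mid\mathcal Q)\{\Xi(s)+o(h)+O(s_\varepsilon^2+s_\varepsilon\zeta)\}. \tag{6.5}
$$
We have $\hat D-D=O(\zeta)$ and $|E(e^{sN}\mid\mathcal Q)|\le e^{-C_1n\xi^2}$. So the remainders in (6.5) contribute $o(h^2)+O(h/n)=o(h^2)$ to the inversion integral.

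Given $N$, the mean of $F(X_{(j)})$ is $qj/(N+1)$ if $j\le N$, and $1-(1-q)(n+1-j)/(n+1-N)$ otherwise. For $j=nu+O(1)$ with $u\ne q$, this equals
$$
u-v(u)(N/n-q)+O\{n^{-1}+(N/n-q)^2\}.
$$
Linearizing $F^{-1}$ at $\frac14$ and $\frac34$, we obtain
$$
E\{e^{sN}(\hat D-D)\}=D_1E\{e^{sN}(N/n-q)\}+O(\varepsilon^2)=D_1\sigma^2sA(s)^n+O(\varepsilon^2).
$$
The last remainder contributes $O(hn^{-1}\log n)=o(h^2)$. The shift $r\mu^2=O(h^2/\varepsilon)$ of the threshold changes the main term by $o(h^2)$. By Lemma 6.2(b),
$$
\begin{aligned}
P(S_{\hat h}\le y+r\mu^2)-P(S_h\le y+r\mu^2)&=-nbD_1\sigma^2\langle s\,\Xi\rangle+o(h^2)\\
&=-bD_1\phi(x)\{\kappa f'(0)hx+\varepsilon e(x)\}+o(h^2).
\end{aligned}
$$
Subtract the formula for negative $x$ from that for positive $x$. The even term cancels. Since $n^{-2}=o(h^2)$, result (3.1) follows from (2.2). □

We turn to the bandwidth $H=H(0)$. By equivariance we may take $f(0)=1$. We restrict all expectations to the event $H\le h_n=n^{-1}\log^2n$, whose complement has negligible probability. Then every moment of $nH$ is bounded.

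Relabel the sample so that the smoothed observations are $X_1,\dots,X_m$, in random order. Given $H$, they are independent with density proportional to $f$ on $(-H,H)$. They are also independent of the number $M$ of observations in $(-\infty,-H]$. That number is the sum of a Bernoulli variable and an independent binomial variable with parameters $n-m-1$ and $q+O(H)$. We have
$$
T=M+\sum_{i\le m}Z_i,\qquad Z_i=\Gamma_t(g_i).
$$

**LEMMA 6.3.** *Assume (4.1), and let $K$ be uniform. Then $T$ has density $O(\varepsilon)$, and*
$$
P(T\le y)=\Pi(y)-\Big\langle\frac{\omega^m-1}{s}\Big\rangle-\Big\langle\frac{\Delta}{s}\Big\rangle+L(x)+O(\varepsilon^{m+2}), \tag{6.6}
$$
*where*
$$
L(x)=\varepsilon^{m+1}He_m(2x)\phi(x)B_{m+1}(-y),\qquad \omega=\frac{t(e^{s+t}-1)}{(s+t)(e^t-1)}\cdot\frac2{1+e^s}.
$$
*The function $\Delta=\Delta(s,t)$ vanishes when $F$ is uniform. In general $\Delta/s=\eta_n+O(\varepsilon^2s_\varepsilon)$, where $\eta_n=O(\varepsilon^2)$ does not depend on $s$ or $x$. If $f'$ is Lipschitz near 0, then*
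$$
\frac\Delta s=\frac{m(m+1)f'(0)}{24n}\{1+(q-\tfrac12)s+Q(s,t)\}+\eta_n'+O(\varepsilon^2s_\varepsilon^3), \tag{6.7}
$$
*where $Q$ is a quadratic form and $\eta_n'=O(\varepsilon^4)$ does not depend on $s$ or $x$.*

**PROOF.** The inverse of $\Gamma_t$ is $w\mapsto(e^{tw}-1)/(e^t-1)$. So, given $H$, the density of $Z_1$ on $[0,1]$ is $te^{tw}/(e^t-1)$ plus a function whose supremum and Lipschitz constant are $O(H)$. Since $\max_jP(M=j\mid H)=O(\varepsilon)$, the density bound follows. Integration by parts gives, for imaginary $s$,
$$
J(s)=E(e^{sZ_1}\mid H)=\frac{t(e^{s+t}-1)}{(s+t)(e^t-1)}+O\Big(\frac H{1+|s|}\Big).
$$
Up to a negligible error,
$$
P(T\le y)=\frac12-\frac1{2\pi}\,\mathrm{p.v.}\!\int s^{-1}e^{-sy}E\{E(e^{sM}\mid H)J(s)^m\}\,d\xi .
$$

*The range $|\xi|>\pi$.* Replace $s$ by $2\pi ik+s$, where $k\ne0$ and $|s|\le\pi$. Then
$$
J(2\pi ik+s)=(2\pi ik)^{-1}\{s+t+O(s_\varepsilon^2+H)\}. \tag{6.8}
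$$
The transform of $M$ is periodic, and the usual estimate for a product of characteristic functions gives
$$
\big|E(e^{sM}\mid H)-e^{nqs+s^2/(2\varepsilon^2)}\big|\le C\{n|s|^3+(1+nH)|s|\}e^{-C_1n|s|^2}.
$$
Put $s=i\varepsilon w$ and use (6.2). The $k$th interval contributes
$$
-\frac{e^{-2\pi iky}}{(2\pi ik)^{m+1}}\Big\{\frac{\varepsilon^{m+1}}{2\pi}\int(x+iw)^me^{-ixw-w^2/2}\,dw+O(\varepsilon^{m+2})\Big\},
$$
uniformly in $k$. The integral equals $2\pi He_m(2x)\phi(x)$. Summing over $k$ gives $L(x)+O(\varepsilon^{m+2})$.

*The range $|\xi|\le\pi$.* The part with $|\xi|>\xi_0$ is exponentially small. For the rest, regard $s$ and $t$ as free complex variables in a small fixed disc about 0, and define
$$
u(h)=\int_{-h}^he^{s1(w<0)}f(w)\,dw,\qquad \omega_h=\frac1{u(h)}\int_{-h}^he^{s\Gamma_t\{(1-w/h)/2\}}f(w)\,dw .
$$
Integrating over the value $h$ of $H$, we find
$$
Ee^{sT}-Ee^{sN}=A(s)^n\int_0^{h_n}(\omega_h^m-1)\,d\lambda_s(h),
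$$
where
$$
d\lambda_s=\frac{n!}{m!\,(n-m-1)!}\Big(1-\frac uA\Big)^{n-m-1}\Big(\frac uA\Big)^m\,d\Big(\frac uA\Big).
$$
The term $Ee^{sN}$, together with the constant $\frac12$, yields $\Pi(y)$ up to a negligible error.

Since $u(h)=(1+e^s)h+O(h^2)$, we have $|1-u/A|\le e^{-h}$. Hence $\int h^j|d\lambda_s|=O(n^{-j})$. The path of $u/A$ may be continued to 1 along a straight segment at negligible cost, and this produces beta integrals. So $\int d\lambda_s-1$ is negligible, and
$$
\int h\,d\lambda_s=\frac{(m+1)A(s)}{n(1+e^s)}+O(n^{-2})=\frac{m+1}{2n}\{1+(2q-1)\tanh(s/2)\}+O(n^{-2}). \tag{6.9}
$$
This proves (6.6), with $\Delta=\int(\omega_h^m-\omega^m)\,d\lambda_s$.

If $f$ is constant near 0 then $\omega_h=\omega$, and in general $\omega_h=\omega+O(h)$. So $\Delta$ is analytic in $(s,t)$, is uniformly $O(n^{-1})$, and vanishes at $s=0$. Cauchy's estimates give the first expansion of $\Delta/s$.

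If $f'$ is Lipschitz, then $\omega_h=\omega\{1+f'(0)h\,\omega^*+O(h^2)\}$, where
$$
\omega^*=\frac{\int_0^1(1-2g)e^{s\Gamma_t(g)}\,dg}{\int_0^1e^{s\Gamma_t(g)}\,dg}+\tfrac12\tanh(s/2).
$$
This function vanishes at $s=0$ and, by (6.1), is odd in $(s,t)$. Its linear part is $-s/6+s/4=s/12$. The function $\omega$ is even in $(s,t)$. By (6.9),
$$
\Delta-\frac{m(m+1)f'(0)}{2n}\,\omega^m\omega^*\{1+(2q-1)\tanh(s/2)\}
$$
is analytic, is uniformly $O(n^{-2})$, and vanishes at $s=0$. Cauchy's estimates now give (6.7). □

**PROOF OF THEOREM 4.1.** By Lemma 6.1 and the density bound, both $P(R\le x)$ and $P(R<x)$ equal $P(T\le y)+O(\varepsilon^4)$. Taylor expansion gives $(\omega^m-1)/s=-\frac m{12}(s-t)+O(s_\varepsilon^3)$. By Lemmas 6.2 and 6.3,
$$
P(R\le x)=\Pi(y)+\varepsilon\phi(x)\{\tfrac m{24}(1-2q)\varepsilon^2-\eta_n\}+L(x)+O(\varepsilon^{m+2}+\varepsilon^4).
$$
The second term is even in $x$. Taking $x^2=c(1+\beta_0/n)$ and using (6.4), we obtain
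$$
P(|R|\le x)=\alpha+L(x)-L(-x)+O(\varepsilon^{m+2}+\varepsilon^4).
$$
Now $He_m(-w)=(-1)^mHe_m(w)$ and $B_{m+1}(-w)=(-1)^{m+1}B_{m+1}(w)$. Also $B_{m+1}$ is Lipschitz, and $y(\pm x)=y_\pm+O(\varepsilon)$. This gives (4.2). □

**PROOF OF THEOREM 4.2.** Sufficiency is contained in Theorem 4.1. For necessity put $a_0=(1-2q)c/6$. The integers $n$ for which $nq$ lies within a given distance of an integer have bounded gaps. Moreover $z/\varepsilon$ tends to infinity with increments tending to zero. Hence for every real $u$ there is a subsequence along which
$$
y_\pm\to a_0\pm u\pmod 1. \tag{6.10}
$$

Suppose that $K$ is uniform and $m\le2$. As a function of $u$, the sum $B_{m+1}(-a_0-u)+B_{m+1}(a_0-u)$ has first Fourier coefficient equal to a nonzero multiple of $\cos2\pi a_0$. By (4.2), the error is not $o(\varepsilon^{m+1})$ unless $He_m(2z)\cos2\pi a_0=0$. This excludes only countably many levels.

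Suppose that $K$ is not uniform. Let $U_1,\dots,U_m$ be independent and uniform on $[-1,1]$, and put $S=\sum G(U_i)$. Since $G$ is continuous and monotone, $G(U_1)$ is not uniform on $[0,1]$. So $\psi_k=Ee^{2\pi ikG(U_1)}$, which is real by symmetry, is nonzero for some $k=k_0\ge1$.

We use Esseen's (1945) expansion for a binomial variable $M'$ with parameters $n''$ and $p'$. Write $\operatorname{fr}$ for the fractional part, and put $V'=n''p'(1-p')$ and $x'=(w-n''p')/V'^{1/2}$. Then
$$
P(M'\le w)=\Phi(x')+V'^{-1/2}\phi(x')\{\tfrac16(1-2p')(1-x'^2)+\tfrac12-\operatorname{fr}(w)\}+O(1/n''),
$$
uniformly in $w$ and for $p'$ in compact subsets of $(0,1)$.

Apply this conditionally on the $m+1$ observations nearest 0. By Lemma 6.1, the two relevant values of $w$ are $y_\pm-\iota-\sum_{i\le m}g_i+O(\varepsilon)$, where $\iota\in\{0,1\}$ records the side of the $(m+1)$th observation. The corresponding values of $x'$ are
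$$
\pm z+\varepsilon\zeta'+O\{\varepsilon^2(1+nH)^2\},
$$
with the same $\zeta'=O(1+nH)$ for both signs. All terms of order $\varepsilon$ therefore cancel in the two-sided probability, except the fractional parts.

Since $\sum_{i\le m}g_i$ converges in law to $S$, the coverage along (6.10) is, for all but countably many $u$,
$$
\alpha+\varepsilon\phi(z)\{E\operatorname{fr}(a_0-u-S)-E\operatorname{fr}(a_0+u-S)\}+o(\varepsilon).
$$
The function of $u$ in braces has Fourier series
$$
\sum_{k\ge1}\frac{2\psi_k^m}{\pi k}\cos(2\pi ka_0)\sin(2\pi ku).
$$
It is nonzero on a set of positive measure unless $\cos2\pi k_0a_0=0$. Again only countably many levels are excluded. □

**PROOF OF THEOREM 5.1.** We must now retain the term $rW$ in Lemma 6.1, where $W=\dot T^2$. This is a bounded Lipschitz function of $Z_1,\dots,Z_m$. Let $f_W$ be the continuous density of the measure $E(W;T\in\cdot\,)$. We claim that
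$$
P(R\le x)=P(T\le y)-rf_W(y)+O(\varepsilon^6), \tag{6.11}
$$
and that the same holds for $P(R<x)$.

For large $n$, the derivative of $Z_1+rW$ in $Z_1$ is at least $\frac12$. Hence $T+rW$ has density $O(\varepsilon)$, and the margin $O(\varepsilon^5)$ in Lemma 6.1 costs $O(\varepsilon^6)$.

Condition on $H,M,Z_2,\dots,Z_m$, and put $w=y-M-\sum_{i=2}^mZ_i$. If $C\varepsilon^3\le w\le1-C\varepsilon^3$, the event $T+rW\le y$ is
$$
Z_1\le w-rW|_{Z_1=w}+O(\varepsilon^6).
$$
The density of $Z_1$ is Lipschitz on $[0,1]$, so first-order expansion of the conditional probability has error $O(\varepsilon^6)$. If $w$ is within $C\varepsilon^3$ of 0 or 1, the error is $O(\varepsilon^3)$; this case has probability $O(\varepsilon^3)$, because $Z_2$ has a bounded density. For other $w$ the error is zero. This proves (6.11).

We evaluate $f_W$ by Fourier inversion. Each term of the square $W$ involves at most two of the $Z_i$. So the corresponding term of $E(We^{sT}\mid H)$ retains $m-2$ factors $J$, and its other factors from the $Z_i$ are bounded. By (6.8), and since $m\ge4$, the range $|\xi|>\pi$ contributes $O(\varepsilon^{m-1})=O(\varepsilon^3)$.

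For $|\xi|\le\xi_0$, the argument of Lemma 6.3 gives
$$
E(We^{sT})=A(s)^n\Big[\Big(\frac2{1+e^s}\Big)^mE_0\big(We^{s\sum Z_i}\big)+O(n^{-1})\Big],
$$
where under $E_0$ the variables $g_1,\dots,g_m$ are independent and uniform on $[0,1]$. By (6.1), the first term in brackets is even in $(s,t)$. Its value at the origin is
$$
w_0=E_0\Big\{\tfrac12\sum_{i\le m}g_i(1-g_i)\Big\}^2=\frac{m^2}{144}+\frac m{720}.
$$
Thus $f_W(y)=w_0\langle1\rangle+O(\varepsilon^3)$. With (6.6) and (6.11), this gives
$$
P(R\le x)=\Pi(y)-\Big\langle\frac{\omega^m-1}s\Big\rangle-rw_0\langle1\rangle+L(x)-\Big\langle\frac\Delta s\Big\rangle+O(\varepsilon^6). \tag{6.12}
$$

Of the displayed terms only the last depends on $F$, and it vanishes under $P_U$. By (6.7) and Lemma 6.2(b), its odd part is determined by
$$
\Big\langle\frac\Delta s\Big\rangle=\frac{m(m+1)f'(0)}{24n}(2q-1-\delta)\,\varepsilon^2x\phi(x)+(\text{an even function of }x)+O(\varepsilon^6).
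$$
Subtracting (6.12) at $-x$ from (6.12) at $x$, and restoring the scale, gives (5.1).

By (2.3), $c_n\to c$. Since (6.12) also holds for $P(R<x)$, we have $P_U\{l_H(\theta_q)\le c_n\}=\alpha+O(n^{-3})$. The assertions about (5.2) now follow from (5.1). Formula (5.3) is derived in the Appendix. □

## Appendix

**Calculation of the critical value for the median.** Let $q=\frac12$, $\delta=0$ and $m\ge5$. Then $\varepsilon^2=4/n$, $1-2p=-\tanh(t/2)$ and $L(x)=O(\varepsilon^6)$. The series for $\log(\sinh w/w)$ and $\log\cosh w$ give
$$
\log\omega=-\frac{s(s-t)}{12}+\frac{15s^4-(s+t)^4+t^4}{2880}+O(|s|s_\varepsilon^5).
$$
Writing $w=s-t$, we obtain
$$
\frac{\omega^m-1}s=-\frac{mw}{12}+\frac{m(14w^3+38tw^2+28t^2w)}{2880}+\frac{m^2(w^3+tw^2)}{288}+O(s_\varepsilon^5).
$$
By Lemma 6.2(a),
$$
\begin{aligned}
\Big\langle\frac{\omega^m-1}s\Big\rangle+rw_0\langle1\rangle&=\frac{t\langle1\rangle}V\Big(\frac m{48}-\frac{38m}{2880}-\frac{m^2}{288}+\frac{w_0}2\Big)+O(\varepsilon^6)\\
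&=\frac m{120}\,\varepsilon^4x\phi(x)+O(\varepsilon^6).
\end{aligned}
$$
Hence (6.12) yields
$$
P(|R|\le x)=\Pi\{y(x)\}-\Pi\{y(-x)\}-\frac{4m}{15n^2}\,x\phi(x)+O(n^{-3}). \tag{A.1}
$$

Put $\tau=t/2$. Then $V=n/(4\cosh^2\tau)$ and $x^2/n=\tau^2-\frac12\tau^4+\frac29\tau^6+O(\tau^8)$. So the right-hand side of (6.3) equals
$$
\phi(x)\exp\Big\{\frac{x^2-1}{4n}+\frac1{n^2}\Big(\frac{13x^4}{144}-\frac{x^2}3\Big)+O(n^{-3})\Big\}.
$$
For bounded $u$, the substitution
$$
x=u\Big\{1+\frac1{4n}+\frac1{n^2}\Big(\frac1{32}+\frac{13u^2}{144}\Big)\Big\}
$$
turns this density into $\phi(u)\{1+O(n^{-3})\}$. Taking $u=z$, we see that $\Pi\{y(x)\}-\Pi\{y(-x)\}=\alpha+O(n^{-3})$ when
$$
x^2=c\Big\{1+\frac1{2n}+\frac1{n^2}\Big(\frac18+\frac{13c}{72}\Big)\Big\}.
$$
Adding $4mc/(15n^2)$ to $x^2$ cancels the remaining term of (A.1), and gives (5.3).
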